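# The Optimal Norm Gap for Row-Wise Outlier Detection from a Linear Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiruvan (2025) detects corrupted rows of a matrix
$$A=B+N\in\mathbb R^{m\times n}$$
by thresholding the row norms of a random sketch $A\Psi$ with $s$ columns. The method assumes a gap between the norms of clean and corrupted rows. We ask how large this gap must be for the best possible $\Psi$, and we determine it up to an absolute constant.

**Optimal Norm Gap:** Let $s\ge2$, and suppose that the number $z$ of outliers and the rank of $B$ both exceed $\max\{s,\log m\}$. The necessary and sufficient ratio of norms then has order
$$z^{1/s}\Bigl(1+\frac{\log m}{s}\Bigr)^{1/2-1/s}.$$
Sketches drawn independently of the data need the exponent $1/2$ instead. The full theorem also covers fewer outliers, every rank above $s$, and noise.

**Row-Wise Repair:** For $s\ge3$, an optimal sketch is obtained from a Gaussian one by applying a random rank-one update whenever a sketched row is too short.

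**Sharp Linear Dimension Reduction:** For all $s\ge2$, the worst-case distortion of the best linear map of $M$ Euclidean points into $\mathbb R^s$ has order $M^{2/s}(1+(\log M)/s)^{1/2-1/s}$. In every fixed dimension $s\ge3$, this improves Matoušek's 1990 bound by an unbounded factor.

## 1 Introduction

The algorithm of Tiruvan [14] multiplies the data by a Johnson–Lindenstrauss (JL) matrix $\Psi\in\mathbb R^{n\times s}$. It discards the rows whose sketched norm exceeds a median/MAD threshold and computes a low-rank approximation of the rest. Outliers are assumed to be $1+\gamma$ times longer than every clean signal, with $\gamma$ large. The sketch size $s=O(\varepsilon^{-2}\log m)$, however, takes no advantage of $\gamma$. This suggests a question: *what is the smallest gap that $s$ columns can preserve, and does a random projection achieve it?*

The JL lemma [7] is well understood when the distortion is near $1$. Larsen and Nelson [8] proved it optimal in a wide range, and Jain [6] obtained the sharp dimension bound with a linear map. These results determine the dimension up to a constant factor. They do not determine the distortion in a given small dimension, which enters through an exponent.

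In that regime, the best upper bound we know of for $M$ points is Matoušek's $O(M^{2/s}\sqrt{(\log M)/s})$ for $s\le\log M$, obtained by random projection [9]. He also proved a lower bound of order $M^{1/\lceil s/2\rceil}$ for fixed $s$ and arbitrary maps. Naor [11, Proposition 35] showed that scaled random orthogonal projections optimize the usual union-bound argument, so a different distribution cannot improve that argument.

For $s\le2$, plank theorems do better. Those of Bang [2] and Ball [1] give sketches that preserve gaps of order $z$ and $\sqrt z$, with no logarithm. Their proofs use real signs and complex analysis, respectively. One might guess that a gap of order $z^{1/s}$ is always enough.

We show that this guess fails for every $s\ge3$, and that the random projection bound is not tight either. For fixed $s\ge2$, choosing the sketch optimally saves exactly a factor of order $(\log m)^{1/s}$. Theorem 5.1 gives the optimal gap in the model of [14]. Corollary 6.1 is the corresponding plank theorem in codimension $s$, and Theorem 6.2 treats pairwise distances.

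The upper bounds rest on Lemma 3.1. A random update that lengthens one sketched row also moves all the others, but it cannot increase the expected Newtonian potential of any row. The rule of acting randomly on a violated constraint is modeled on Moser and Tardos [10], although here all constraints may interact. Potential theory is also a classical tool for separating Fekete points [4]. The lower bounds use randomized rounding [12] to a lattice.

### Notation

Vectors are rows, and $A_i$ is row $i$ of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Throughout,
$$\theta=\max\{1/2-1/s,\ 0\}.$$

## 2 Preliminaries

Fix integers $m,z,k,s\ge1$ and a noise level $\delta\in[0,1]$. In the notation of [14], $z=\alpha m$ and $R=1+\gamma$. A matrix with $m-z$ clean rows, $z$ adversarial rows and any number $n$ of columns is **$R$-admissible** if:

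- its clean rows are $A_i=B_i+N_i$, where $\|B_i\|\le1$, $\|N_i\|\le\delta$, and these $B_i$ span a space of dimension at most $k$;
- its adversarial rows satisfy $\|A_j\|\ge R$.

A sketch $\Psi\in\mathbb R^{n\times s}$ **separates** the matrix if
$$\min_{j\text{ adversarial}}\|A_j\Psi\|>\mu(\Psi):=\max_{i\text{ clean}}\|A_i\Psi\|.$$

Let $R^*$ be the infimum of the $R\ge1$ for which every $R$-admissible matrix has a separating sketch. Let $R_{\rm obl}$ be the infimum of the $R\ge1$ for which, for each $n$, a single distribution on sketches separates each $R$-admissible matrix with probability at least $1/2$.

**Gaussian Sketches.** Let $G\in\mathbb R^{n\times s}$ have independent $\mathcal N(0,1/s)$ entries. For a subset $X$ of the unit ball, the Chevet–Gordon inequality [15, §8.7] gives
$$\mathbb E\sup_{x\in X}\|xG\|\le1+s^{-1/2}\,\mathbb E\sup_{x\in X}\langle x,g\rangle,$$
where $g$ is standard Gaussian. In particular, $\mathbb E\|G\|\le1+\sqrt{n/s}$. If $|X|\le m$ and $\dim\operatorname{span}X\le\ell$, the last expectation is at most $\min\{\sqrt\ell,\sqrt{2\log m}\}$, so
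$$\mathbb E\max_{x\in X}\|xG\|\le\sqrt{3\bigl(1+\min\{\ell,\log m\}/s\bigr)}.\tag{1}$$
For a unit vector $a$, the chi density and $\Gamma(x+1)\ge(x/e)^x$ give
$$\mathbb P(\|aG\|\le r)\le(\sqrt e\,r)^s,\qquad \mathbb E\|aG\|^{2-s}=\frac{(s/2)^{s/2}}{\Gamma(s/2+1)}\le e^{s/2}.\tag{2}$$

**Singular Values and Nets.** The singular values of a standard Gaussian $b\times s$ matrix, $b\ge s$, lie in
$$[\sqrt b-\sqrt s-u,\ \sqrt b+\sqrt s+u],\tag{3}$$
with each side failing with probability at most $e^{-u^2/2}$ [5, Theorem II.13]. A subset of a ball of radius $\rho$ in $\mathbb R^n$ contains an $\varepsilon$-net of size at most $(1+2\rho/\varepsilon)^n$.

**One or Two Columns.** For $s\in\{1,2\}$ and unit vectors $a_1,\dots,a_z$, there is a sketch with
$$\|\Psi\|\le1,\qquad\|a_j\Psi\|\ge z^{-1/s}\quad\text{for all }j.\tag{4}$$
For $s=1$, follow Bang [2] and normalize a longest signed sum $x=\sum\pm a_j$. It satisfies $|\langle x,a_j\rangle|\ge1$ and $\|x\|\le z$. For $s=2$, Ball's theorem [1] gives a complex unit vector $w$ with $|\langle a_j,w\rangle|\ge z^{-1/2}$ for all $j$. Take its real and imaginary parts as the columns.

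**Newton's Theorem.** If $s\ge3$ and $\xi$ is uniform on the unit sphere of $\mathbb R^s$, then
$$\mathbb E\|y+\rho\xi\|^{2-s}=\max\{\|y\|,|\rho|\}^{2-s}\qquad(y\ne0,\ \rho\in\mathbb R).\tag{5}$$

## 3 Row-Wise Repair of the Sketch

> **Algorithm 1: Random Repair** ($s\ge3$)
>
> **Input:** vectors $a_1,\dots,a_z$; update directions $u_1,\dots,u_z$ with $\langle a_j,u_j\rangle=1$; an initial sketch $\Psi_0$.
>
> 1. Set $\Psi\leftarrow\Psi_0$.
> 2. While some $j$ has $\|a_j\Psi\|<1$, take the first such $j$, draw a fresh uniform unit vector $\xi\in\mathbb R^s$, and set $\Psi\leftarrow\Psi+2u_j^\top\xi$.
> 3. Return $\Psi$.

For unit vectors, the basic choice is $u_j=a_j$. Other directions will let us treat signal and noise separately.

**Lemma 3.1 (Row-Wise Repair).** *Suppose that $\Psi_0$ is random and each $a_j\Psi_0$ has law $\mathcal N(0,\rho_j^2I_s/s)$ with $\rho_j>0$. Let $T_j$ count the updates made for index $j$. Then*
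$$\mathbb ET_j\le2e^{s/2}\rho_j^{2-s}.$$
*In particular, the algorithm stops almost surely, with $\|a_j\Psi\|\ge1$ for all $j$. For every fixed orthogonal projection $P$,*
$$\mathbb E\|P(\Psi-\Psi_0)\|_F^2\le4\sum_j\|u_jP\|^2\,\mathbb ET_j.$$

*Proof.* Let $\Psi_t$ be the sketch after $t$ steps, held constant after termination. Let $T_j(t)$ count the updates for $j$ so far, and put $\phi_j(t)=\|a_j\Psi_t\|^{2-s}$.

An update for index $i$ adds $2\langle a_j,u_i\rangle\xi$ to $a_j\Psi_t$. By (5), the conditional expectation of $\phi_j(t+1)$ is at most $\phi_j(t)$. If $i=j$, then $\phi_j(t)>1$, whereas that conditional expectation equals $2^{2-s}\le1/2$. Hence
$$\phi_j(t)+\tfrac12T_j(t)$$
is a nonnegative supermartingale. By (2), $\mathbb ET_j(t)\le2\,\mathbb E\phi_j(0)\le2e^{s/2}\rho_j^{2-s}$. Monotone convergence proves the first claim.

The process $P(\Psi_t-\Psi_0)$ is a martingale, and an update for $j$ contributes an increment of squared Frobenius norm $4\|u_jP\|^2$. Orthogonality of martingale increments gives
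$$\mathbb E\|P(\Psi_t-\Psi_0)\|_F^2=4\sum_j\|u_jP\|^2\,\mathbb ET_j(t).$$
Fatou's lemma finishes the proof. ∎

### 3.1 Implementation Notes

If the vectors $a_j\Psi$ are stored, an update costs one matrix–vector product and two rank-one additions. This is $O(zn+zs+ns)$ arithmetic operations. The potentials $\phi_j$ are never computed.

## 4 Outliers That Escape Detection

The first lemma gives directions that defeat all sketches at once. The second defeats any one fixed sketch, with a bound smaller by a factor $L^{1/s}$.

**Lemma 4.1 (Lattice Outliers).** *Let $n=L(s+1)$ for an integer $L\ge1$, and let $z\ge n$. There are unit vectors $a_1,\dots,a_z\in\mathbb R^n$ such that every $\Psi\in\mathbb R^{n\times s}$ satisfies*
$$\min_j\|a_j\Psi\|\le360\,(L/z)^{1/s}\,\frac{\|\Psi\|_F}{\sqrt n}.$$

*Proof.* Vectors may be repeated, so it suffices to use at most $z$. Put $q=(z/L)^{1/s}/360$. If $q<1$, the standard basis works. Otherwise put $b=s+1$ and
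$$\Lambda=\{v\in\mathbb Z^b:\ q\sqrt b\le\|v\|\le(q+2)\sqrt b\}.$$
The unit cubes centered at these points lie between the spheres of radii $(q-\frac12)\sqrt b$ and $(q+\frac52)\sqrt b$. The ball of radius $\sqrt b$ has volume at most $(2\pi e)^{b/2}$, so
$$|\Lambda|\le(2\pi e)^{b/2}\cdot3b\,(q+\tfrac52)^s\le(2\pi e\cdot6\cdot\tfrac72q)^s\le(360q)^s=z/L.$$
Split the coordinates into $L$ blocks of size $b$, and place the normalized elements of $\Lambda$ in each block.

Given $\Psi$, some block $\Psi'\in\mathbb R^{b\times s}$ has $\|\Psi'\|_F\le\|\Psi\|_F/\sqrt L$. Since $b>s$, there is an $x$ with $x\Psi'=0$ and $\|x\|=(q+1)\sqrt b$. Round its coordinates independently to adjacent integers, preserving their means. The result $v$ always lies in $\Lambda$. Each coordinate has variance at most $1/4$, so $\mathbb E\|v\Psi'\|^2\le\|\Psi'\|_F^2/4$. Some outcome therefore has
$$\frac{\|v\Psi'\|}{\|v\|}\le\frac{\|\Psi\|_F}{2q\sqrt{n}}.\qquad∎$$

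**Lemma 4.2 (Random Outliers).** *Fix $\Psi\in\mathbb R^{n\times s}$ with $n>s$. Let $a_1,\dots,a_z$ be independent uniform unit vectors. With probability at least $1-1/e$,*
$$\min_j\|a_j\Psi\|\lesssim z^{-1/s}\,\frac{\|\Psi\|_F}{\sqrt n}.$$

*Proof.* Write $a_1=g/\|g\|$ with $g$ standard Gaussian. After a rotation, $\|g\Psi\|^2=\sum_{i\le s}\sigma_i^2g_i^2$, where the $\sigma_i$ are the singular values of $\Psi$. For $0<\varepsilon\le1$, consider the independent events
$$\max_{i\le s}|g_i|\le\varepsilon,\qquad g_{s+1}^2\ge s+1,\qquad\sum_{i>s+1}g_i^2\ge\frac{n-s-1}2.$$
Their probabilities are at least $(0.48\varepsilon)^s$, $e^{-O(s)}$ and $1/12$, the last by the Paley–Zygmund inequality. So all three hold with probability at least $(c\varepsilon)^s$, for an absolute $c>0$. In that case $\|a_1\Psi\|\le\sqrt2\,\varepsilon\|\Psi\|_F/\sqrt n$.

Take $\varepsilon=z^{-1/s}/c$. If $\varepsilon\le1$, each $a_j$ meets this bound with probability at least $1/z$, and the claim follows by independence. If $\varepsilon>1$, Markov's inequality gives $\|a_1\Psi\|\le2\|\Psi\|_F/\sqrt n\le2\varepsilon\|\Psi\|_F/\sqrt n$ with probability at least $3/4$. ∎

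## 5 Main Theorem: The Optimal Norm Gap

Define
$$D_B=1+\frac{\min\{k,z,\log m\}}s,\qquad D_N=1+\frac{\min\{z,\log m\}}s.$$
Let $\bar D_B,\bar D_N$ be the same expressions with $z$ removed from the minima.

**Theorem 5.1 (Optimal Norm Gap).** *Suppose that $1\le z<m/2$ and $s<k\le m/2$. Then*
$$R^*\asymp z^{1/s}\bigl(D_B^{\theta}+\delta D_N^{\theta}\bigr),\qquad R_{\rm obl}\asymp z^{1/s}\bigl(\bar D_B^{1/2}+\delta\bar D_N^{1/2}\bigr).$$
*The upper bounds hold without the restrictions on $z$ and $k$, and the one for $R^*$ holds with constant $22$. For $s\ge3$, Algorithm 1 attains twice this bound with probability at least $1/2$, making at most $4e\,z^{2/s}D_N^{1-2/s}$ updates in expectation.*

**Remark 5.2 (The Median/MAD Threshold).** The rule of [14] uses $\tau=\mathrm{median}+1.4826\,c\cdot\mathrm{MAD}$, computed from the sketched norms. More than half of these norms lie in $[0,\mu(\Psi)]$, so $\tau\le(1+1.4826c)\,\mu(\Psi)$. Enlarging the gap by this factor makes the rule flag every outlier. Conversely, a threshold that makes no errors separates the matrix, so the lower bounds apply to it. No gap prevents this particular rule from also flagging some clean rows, because the MAD can vanish.

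*Proof of Theorem 5.1.*

**Upper Bound for Optimal Sketches.** Let $a_1,\dots,a_z$ be the normalized adversarial rows. For $s\le2$, (4) gives $R^*\le2z^{1/s}$. Assume $s\ge3$.

Let $U$ be the span of the clean $B_i$. Split each $a_j$ into its components in $U$ and $U^\perp$, and let $v_j$ be the longer one, breaking ties arbitrarily. Put $j$ in $J_B$ if $v_j\in U$, and in $J_N$ otherwise. Set $u_j=v_j/\|v_j\|^2$, so that $\langle a_j,u_j\rangle=1$ and $\|u_j\|^2\le2$.

For $\ell\in\{B,N\}$, let $P_\ell$ project orthogonally onto $\operatorname{span}\{u_j:j\in J_\ell\}$. These projections have orthogonal ranges, of dimensions at most $\min\{k,z\}$ and $z$. Run Algorithm 1 from
$$\Psi_0=(\sigma_BP_B+\sigma_NP_N)G,\qquad\sigma_\ell=\sqrt{2e}\,(z/D_\ell)^{1/s}.$$
For $j\in J_\ell$ we have $\rho_j\ge\sigma_\ell\|a_jP_\ell\|\ge\sigma_\ell/\sqrt2$. Lemma 3.1 gives
$$\mathbb ET_j\le\frac{\sigma_\ell^2D_\ell}z,\qquad\mathbb E\|P_\ell(\Psi-\Psi_0)\|_F^2\le8\sigma_\ell^2D_\ell.\tag{6}$$
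Summing the first inequality over $j$, and using $D_B\le D_N$, gives the stated number of updates.

We have $\Psi=(P_B+P_N)\Psi$ and $B_iP_N=0$. Hence each clean row satisfies
$$A_i\Psi=A_iP_B\Psi+N_iP_N\Psi,\qquad\|A_iP_B\|\le2,\quad\|N_iP_N\|\le\delta.$$
Write $P_\ell\Psi=\sigma_\ell P_\ell G+P_\ell(\Psi-\Psi_0)$. Bounding the first part by (1) and the second by (6),
$$\mathbb E\mu(\Psi)\le(\sqrt3+\sqrt8)\bigl(2\sigma_B\sqrt{D_B}+\delta\sigma_N\sqrt{D_N}\bigr)<22\,z^{1/s}\bigl(D_B^\theta+\delta D_N^\theta\bigr).$$
Every adversarial row has sketched norm at least $R$. This proves the bound on $R^*$, and Markov's inequality gives the success probability.

**Upper Bound for Oblivious Sketches.** Take $\Psi=G$. By (1) and Markov's inequality, $\mu(G)\le4\sqrt3\,(\bar D_B^{1/2}+\delta\bar D_N^{1/2})$ with probability at least $3/4$. By (2) and a union bound, all adversarial rows have sketched norm at least $R(4z)^{-1/s}/\sqrt e$ with probability at least $3/4$.

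**Clean Rows for the Lower Bounds.** It suffices to treat the two terms of each formula separately. Let $w=1$ for the first term and $w=\delta$ for the second. Write $D=1+d/s$ for the quantity $D_B,D_N,\bar D_B$ or $\bar D_N$ in that term. The second term matters only if $\delta>0$ and $d\ge6s$, since otherwise it is at most $\sqrt7$ times the first. For $R^*$ with $s=1$ we have $\theta=0$, so we simply use $w=1$ and $d=0$.

Choose $L$ and a set $X\subset\mathbb R^n$, with $n=L(s+1)$, as follows.

- If $d<6s$, take $L=1$ and let $X$ be the standard basis. Then $|X|=n\le k\le m/2$.
- If $d\ge6s$, take $L=\lfloor d/(3s+3)\rfloor$ and let $X$ be a $\frac12$-net of the unit sphere with $|X|\le5^n$. Then $n\le d/3$ and $4|X|\le e^{3n}\le m$.

In both cases $L\ge D/14$, and every $\Psi$ satisfies $\|\Psi\|_F\le2\sqrt s\max_{x\in X}\|x\Psi\|$. For the net, this follows from $\|\Psi\|\le2\max_{x\in X}\|x\Psi\|$.

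For the first term, take the elements of $X$ as noiseless clean rows. Their rank is at most $n\le k$. For the second term, add a coordinate $e_0$ and take the clean rows $e_0\pm\delta x$ for $x\in X$, with signal $e_0$. In either case, repeat rows until there are $m-z$. Writing $\Psi'$ for the restriction of $\Psi$ to $\mathbb R^n$, we obtain
$$\frac{\|\Psi'\|_F}{\sqrt n}\le\frac{2\mu(\Psi)}{w\sqrt L}.\tag{7}$$

**Lower Bound for Optimal Sketches.** If $z\ge n$, take as outliers the vectors of Lemma 4.1, multiplied by
$$R=w\,z^{1/s}L^{1/2-1/s}/720.$$
By (7), every sketch leaves some outlier with norm at most $\mu(\Psi)$. Hence $R^*\ge R\gtrsim wz^{1/s}D^\theta$.

If $z<n$, we are in the case $d<6s$, because the other case has $n\le d\le z$. Then $z\le s$ and $z^{1/s}D^\theta\le2\sqrt7$, so $R^*\ge1$ suffices.

**Lower Bound for Oblivious Sketches.** Take $z$ outliers with independent uniform directions and norm $R=c\,wz^{1/s}\sqrt L$, for a small absolute $c>0$. By Lemma 4.2 and (7), each fixed sketch fails with probability at least $1-1/e>1/2$. By averaging, each distribution on sketches fails with that probability on some fixed matrix. Hence $R_{\rm obl}\gtrsim wz^{1/s}D^{1/2}$. ∎

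## 6 Consequences for Dimension Reduction

### 6.1 Planks of Higher Codimension

**Corollary 6.1.** *Let $z\ge n>s\ge2$. For any $z$ unit vectors in $\mathbb R^n$, some linear subspace of codimension $s$ has distance*
$$\gtrsim\sqrt{s/n}\,(n/z)^{1/s}$$
*from all of them. This is optimal up to an absolute constant for all such $z,n,s$.*

*Proof.* For $s=2$, use the left kernel of the sketch in (4). For $s\ge3$, run Algorithm 1 with $u_j=a_j$ and $\Psi_0=\sigma G$, where $\sigma=\sqrt e\,(zs/n)^{1/s}$. Lemma 3.1 gives $\mathbb E\|\Psi-\Psi_0\|_F^2\le8\sigma^2n/s$, so $\mathbb E\|\Psi\|\le5\sigma\sqrt{n/s}$. Each $a_j$ has distance at least $1/\|\Psi\|$ from the left kernel of $\Psi$. That kernel contains a subspace of codimension $s$, and $s^{1/s}\le2$.

For optimality, apply Lemma 4.1 to the first $L(s+1)\ge n/2$ coordinates, where $L=\lfloor n/(s+1)\rfloor$. Given a subspace of codimension $s$, take for the columns of $\Psi$ an orthonormal basis of its orthogonal complement. Then $\|\Psi\|_F=\sqrt s$, and $\|a\Psi\|$ is the distance from $a$ to the subspace. ∎

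Bezdek and Litvak [3] study a different higher-codimensional plank problem, in which a convex body is covered by cylinders.

### 6.2 Pairwise Distances

The **distortion** of $\Psi$ on a finite set is the ratio of the largest to the smallest value of $\|(x-y)\Psi\|/\|x-y\|$ over distinct points $x,y$. It is infinite if two points have the same image.

**Theorem 6.2 (Sharp Linear Dimension Reduction).** *For $M,s\ge2$, the supremum over $M$-point Euclidean sets of the least distortion of a linear map into $\mathbb R^s$ is*
$$\asymp M^{2/s}\Bigl(1+\frac{\log M}s\Bigr)^{1/2-1/s}.$$
*For $s\ge3$, a map attaining this order can be found in expected polynomial time.*

*Proof.* Take the $z=\binom M2$ normalized differences as clean rows, and $R$ times the same vectors as outliers. A separating sketch has distortion less than $R$. The upper bound of Theorem 5.1, with $\delta=0$ and $k=m=2z\le M^2$, gives the required $R$. Distortion can be checked in polynomial time, so Algorithm 1 can be repeated until it succeeds. The lower bound is proved in Appendix A. ∎

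For example, the optimal linear distortion into $\mathbb R^3$ has order $M^{2/3}(\log M)^{1/6}$, while the random projection bound is $M^{2/3}(\log M)^{1/2}$.

## 7 Conclusion and Future Directions

### 7.1 Summary of Contributions

We determined the norm gap that an $s$-column sketch can preserve. Gaussian sketches are optimal among data-independent ones. When $k,z\ge\log m$ and $s\ge2$, adapting to the data saves a further factor of order $(1+(\log m)/s)^{1/s}$, and no more. The same method gives the sharp linear JL distortion in every target dimension $s\ge2$.

### 7.2 Limitations

1. **Access to the rows.** Algorithm 1 needs the directions it is to protect. Without labels, it can protect all nonzero rows, which replaces $z$ by $m$. It produces a better sketch, but it does not detect outliers faster than computing row norms directly.
2. **Constants.** The absolute constants are not optimized, and the bounds say nothing about distortion near $1$.
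3. **Very small rank.** For $k\le s$, Theorem 5.1 gives only upper bounds.

### 7.3 Extensions to Other Contexts

Our lower bounds concern linear maps. For arbitrary maps and fixed even $s\ge4$, Theorem 6.2 reduces the gap above Matoušek's lower bound from $(\log M)^{1/2}$ to $(\log M)^{1/2-1/s}$. We do not know whether the remaining factor is necessary there.

## Appendix A. Proof of Theorem 6.2: The Lower Bound

We must realize hard directions as differences of only $M$ points. The construction places a coarse and a fine lattice patch around each of many centers. Any sketch brings two centers close together, and the coarse patch of one and the fine patch of the other then bring two points much closer. The two scales play the same role as in Shanks's baby-step giant-step method [13].

Put $d=\lfloor\frac12\log M\rfloor$, and let $K\ge144$ be a sufficiently large absolute constant. If $d<Ks$, the claimed lower bound is at most an absolute constant and there is nothing to prove. Assume $d\ge Ks$.

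### A.1 Centers and Frames

Set $L=100ds^2$. For $i\le L$, draw independent standard Gaussian vectors $x_i\in\mathbb R^d$ and matrices $F_i\in\mathbb R^{36s\times d}$. Stack all of them into a matrix $W$, which has at most $37sL$ rows.

Let $\mathcal Q$ be the set of $d\times s$ matrices with orthonormal columns. Fix a $\frac1{40}$-net of $\mathcal Q$ in the Frobenius norm, of size at most $(1+80\sqrt s)^{ds}\le e^{5ds^2}$. With positive probability, the following three statements hold.

**(a)** For all $i\ne j$, the vector $x_i-x_j$ has distance at least $\sqrt d/2$ from the span of the rows of $F_i$ and $F_j$.

**(b)** $\|W\|\le3\sqrt{37sL}$.

**(c)** For each $Q'$ in the net, at least $3L/4$ indices $i$ have $\|x_iQ'\|\le4\sqrt s$ and all singular values of $F_iQ'$ in $[2\sqrt s,10\sqrt s]$.

Indeed, the squared distance in (a) has law $2\chi^2_{d-72s}$, with $d-72s\ge d/2$. So (a) fails with probability at most $L^2e^{-\Omega(d)}\le10^4d^6e^{-\Omega(d)}$. By (3), statement (b) fails with probability at most $e^{-37sL/2}$. Also by (3), for fixed $Q'$ each index meets the conditions of (c) independently, with probability at least $1-3e^{-9s/2}\ge0.95$. Hoeffding's inequality and a union bound show that (c) fails with probability at most $e^{5ds^2-0.08L}=e^{-3ds^2}$. For large $K$ these three probabilities sum to less than $1$. Fix an outcome satisfying (a)–(c).

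Let $Q\in\mathcal Q$, and let $Q'$ be a nearest net point. By (b),
$$\|W(Q-Q')\|_F^2\le333sL/1600<sL/4.$$
Thus at most $L/4$ of the blocks $(x_i,F_i)$ contribute more than $s$ to this squared norm. By (c), at least $L/2$ indices are **good for $Q$**, meaning that
$$\|x_iQ\|\le5\sqrt s\quad\text{and all singular values of }F_iQ\text{ lie in }[\sqrt s,11\sqrt s].$$

Among $p\ge2$ points in a ball of radius $\rho$ in $\mathbb R^s$, some two are within $4\rho p^{-1/s}$ of each other, by comparing volumes. Hence there are good indices $i\ne j$ with
$$\|(x_i-x_j)Q\|\le\eta:=40\sqrt s\,L^{-1/s}.\tag{8}$$

### A.2 Lattice Patches

For $q\ge1$, let $Y$ be the set of vectors in $\mathbb Z^{36s}$ with at most $s$ nonzero entries and $\ell_1$-norm at most $37qs$. Counting supports, signs and magnitudes gives
$$|Y|\le(36e)^s\,2^s\,(38eq)^s\le(C_0q)^s,\qquad C_0=21000.$$

**Claim.** *If $i$ is good for $Q$ and $y\in\mathbb R^s$ has $\|y\|\le6qs$, then some $t\in Y$ satisfies $\|tF_iQ-y\|\le6s$.*

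*Proof.* The equation $tF_iQ=y$ has a real solution with $\|t\|\le6q\sqrt s$, and so with $\|t\|_1\le36qs$. There are only $s$ equations, so some solution of minimum $\ell_1$-norm has at most $s$ nonzero entries. Round these entries independently to adjacent integers, preserving their means. The result lies in $Y$. Each row of $F_iQ$ has norm at most $11\sqrt s$, so the expected squared error is at most $121s^2/4<(6s)^2$. ∎

### A.3 The Point Set

Take $q=(M/4L)^{1/s}/C_0$. For large $K$ we have $4L\le400d^3\le\sqrt M$, so $q\ge e^K/C_0\ge1$. Put $\lambda=\eta/(6qs)$. The point set consists of the origin, a $\frac12$-net of the unit sphere of $\mathbb R^d$ of size at most $5^d$, and the points
$$x_i+\lambda tF_i,\qquad x_i+(\lambda/q)\,tF_i\qquad(i\le L,\ t\in Y).$$
Its size is at most $1+5^d+M/2\le M$. Adding further points cannot decrease the distortion.

Let $\Psi\ne0$, and choose $Q\in\mathcal Q$ whose column space contains that of $\Psi$. Then $\|v\Psi\|\le\|\Psi\|\,\|vQ\|$ for every $v$. Take $i,j$ as in (8). The claim for $i$, rescaled by $\lambda$, gives $t\in Y$ with
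$$\|(x_i+\lambda tF_i-x_j)Q\|\le\eta/q.$$
The claim for $j$, rescaled by $\lambda/q$, then gives $t'\in Y$ such that
$$v=(x_i+\lambda tF_i)-\bigl(x_j+(\lambda/q)\,t'F_j\bigr)$$
satisfies $\|vQ\|\le\eta/q^2$. This $v$ is a difference of two of our points, and $\|v\|\ge\sqrt d/2$ by (a).

On the other hand, some net point $x$ has $\|x\Psi\|\ge\|\Psi\|/2$. The distortion is therefore at least
$$\frac{q^2\sqrt d}{4\eta}=\frac{(M/4)^{2/s}\,L^{-1/s}\sqrt{d/s}}{160\,C_0^2}\gtrsim M^{2/s}\Bigl(\frac ds\Bigr)^{1/2-1/s},$$
where we used $L=100s^3(d/s)$ and $(100s^3)^{1/s}\le100$. Since $d/s\asymp1+(\log M)/s$, the theorem follows. ∎
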